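# Maximizing Submodular Continuous Functions over Random Polytopes by Vertex Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study submodular continuous maximization over the convex hull of $m$ random points. On a worst-case polytope, the best vertex may have only a $1/m$ fraction of the optimal value. We prove that if the vertices are drawn independently from any log-concave distribution on $\mathbb R^n_+$, the best vertex achieves in expectation a $(1-1/e)$-approximation for every monotone DR-submodular function, and a $(1/e)$-approximation for every monotone submodular function. Both constants are tight. They hold for all $n$ and $m$, with no additive error and no continuity assumption, and we determine the tight ratio between them as a function of the DR-submodularity ratio. In the DR-submodular case, evaluating only $m^{1-\epsilon}$ vertices gives a $(1-1/e-O(\epsilon))$-approximation with high probability. For non-monotone DR-submodular functions the best vertex achieves $0.28$, above the optimal worst-case ratio $1/4$ for general convex sets.

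## 1. Introduction

Submodular set functions model diminishing returns. The greedy algorithm maximizes a monotone one under a size constraint within a factor $1-1/e$ (Nemhauser et al., 1978). On the integer lattice and on continuous domains, submodularity is strictly weaker than diminishing returns, and the stronger property is called DR-submodularity (Soma & Yoshida, 2018; Bian et al., 2017).

DR-submodular continuous maximization is by now well understood. For monotone objectives, the ratio $1-1/e$ can be reached with gradients (Bian et al., 2017) or with function values (Chen et al., 2020). If only feasible points of a general convex set may be queried, the ratio is $1/2$ (Hassani et al., 2017; Pedramfar et al., 2023), which is optimal (arXiv:2612.41940). For non-monotone objectives on a general convex set $\mathcal K\subseteq[0,1]^n$, the optimal ratio is $\frac14(1-\min_{x\in\mathcal K}\|x\|_\infty)$ (Du, 2022; Mualem & Feldman, 2023). Without diminishing returns, constant ratios are known only for special constraints. For example, Feldman & Karbasi (2020) obtain $1-1/e$ for smooth monotone objectives under one linear constraint.

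Zhang, Qian & Tang (2018) considered polytopes given by their vertices. Their algorithm LDGM takes $l$ greedy steps, each along a vertex scaled by $1/l$. Up to a Lipschitz error term, it achieves $1-e^{-\beta}$, where $\beta$ is the DR-submodularity ratio. When the undominated vertices are orthogonal, a variant achieves $\frac\alpha2(1-e^{-\alpha})$, where $\alpha$ is the submodularity ratio. Their budget allocation experiments use polytopes spanned by 100 randomly chosen vertices. They report the best vertex as a baseline, and they observe that discarding 90% of the vertices does little harm.

These experiments suggest a question that, to our knowledge, has not been studied: *on a random polytope, how much can be gained by mixing the vertices at all?* For a fixed polytope the gain can be a factor $m$. We show that for log-concave vertices it is at most a small constant, whatever the dimension and the distribution. Our results are as follows.

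- For monotone objectives, the best vertex achieves an explicit ratio $\alpha\,q(\beta/\alpha)$ in expectation. This equals $1-1/e$ for DR-submodular functions and is at least $1/e$ for all submodular functions. For the latter class, any constant ratio is NP-hard on worst-case polytopes. The ratio is tight for $\alpha=1$ and every $\beta$.
- For monotone DR-submodular objectives, the best of $k$ vertices achieves $(1-1/e)H_k/H_m$, where $H_k$ is the harmonic number. Essentially the same bound holds with high probability.
- For non-monotone DR-submodular objectives, the best vertex achieves $0.28$.

All of these guarantees use a single round of queries at feasible points. They are average-case in the polytope and worst-case in the objective.

The main tool is a transfer principle. Any bound on a function's value at the mean of a log-concave vector, in terms of its expectation, carries over with the same constant to a comparison between the hull and its vertices. The proof uses a softmax coupling with log-concave conditional laws. We take this device from Hua, Song & Tudose (2026, Proposition 3.3), who apply it to one random vector in their solution of Talagrand's convexity problem and relate it to martingale Schrödinger bridges. Such couplings also appear in arXiv:2612.33733. Our addition is to let the softmax choose a vertex together with a label, which controls the expected maximum over $m$ vertices without loss. We also use Grünbaum's inequality (1960), the telescoping argument behind the sampling lemma of Feige et al. (2011), and an order-statistics comparison of Barlow & Proschan (1966).

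Section 2 sets up the problem. Section 3 gives the main guarantee and its tightness. Section 4 treats subsets of vertices and non-monotone objectives, and Section 5 concludes. Complete proofs follow the references.

## 2. Submodular Continuous Maximization over Random Polytopes

**Notation.** We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$ and $H_k=\sum_{i\le k}1/i$. The $j$-th unit vector is $\chi_j$. Inequalities between vectors and the minimum $x\wedge y$ are coordinate-wise. A *box* is a product of closed, possibly unbounded, intervals.

**Definition 1 ($(\alpha,\beta)$-Submodular).** Let $0\le\beta\le\alpha\le1$ and $\alpha>0$. A monotone function $f:\mathbb R^n_+\to\mathbb R_+$ with $f(0)=0$ is $(\alpha,\beta)$-submodular if, for all $x\le y$, $j\in[n]$ and $t\ge0$,
$$f(x+t\chi_j)-f(x)\ \ge\ \beta\,\big(f(y+t\chi_j)-f(y)\big),$$
and the same holds with $\alpha$ in place of $\beta$ whenever $x_j=y_j$.

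The largest valid $\alpha$ and $\beta$ are the two ratios of Zhang et al. (2018). Submodular functions have $\alpha=1$, and DR-submodular functions have $\alpha=\beta=1$. We do not assume continuity, so generalized coverage functions are included. A function on $\{0\le x\le c\}$ extends to $\mathbb R^n_+$ as $f(x\wedge c)$ with the same parameters.

**Definition 2 (Log-Concave).** A probability measure $\mu$ on $\mathbb R^d$, or a random vector with law $\mu$, is log-concave if $\mu(\lambda A+(1-\lambda)A')\ge\mu(A)^\lambda\mu(A')^{1-\lambda}$ for all compact $A,A'$ and $\lambda\in(0,1)$.

Examples are the uniform distribution on any convex body, products of exponential distributions, and Gaussians conditioned on a convex set. We use the following standard facts (Prékopa, 1973; Borell, 1975). A probability measure is log-concave exactly when it has a log-concave density on the affine hull of its support. All its moments are finite. Log-concavity is preserved by products, by linear images, and by reweighting with a bounded positive log-concave function.

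**Definition 3 (The Problem).** An objective $f$ is fixed. Then random points $X_1,\dots,X_m\in\mathbb R^n_+$, called vertices, are drawn. The task is to maximize $f$ over $\mathcal P=\mathrm{conv}\{X_1,\dots,X_m\}$. We write
$$\mathrm{OPT}=\sup_{x\in\mathcal P}f(x),\qquad B_k=\max_{i\le k}f(X_i).$$

## 3. The Vertex Enumeration Approach

The algorithm we analyze is the baseline itself. For $k=m$ and monotone $f$, it coincides with LDGM with $l=1$.

> **Algorithm 1: Best Vertex**
> **Input:** an objective $f$ and vertices $X_1,\dots,X_m$
> **Parameter:** the number $k\le m$ of evaluations
> 1. Evaluate $f(X_1),\dots,f(X_k)$.
> 2. Return a vertex with the largest value.

### 3.1 Approximation Guarantee

The analysis needs one assumption, which is weaker than independent sampling.

**Assumption 1.** The vector $(X_1,\dots,X_m)\in\mathbb R^{nm}$ is log-concave, and its law is invariant under permutations of the vertices.

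For $b\in[0,1]$, let $q(b)$ be the unique solution $q\in[1/e,\,1-1/e]$ of
$$b\int_0^1(e^{-t}-q)_+\,dt=\int_0^1(q-e^{-t})_+\,dt.\tag{1}$$
The left side is nonincreasing in $q$ and the right side is strictly increasing. Evaluating the integrals turns (1) into
$$q=1-1/e-(1-b)(1-q+q\ln q).$$
Thus $q$ is continuous in $b$, with $q(0)=1/e$, $q(1/2)\approx0.580$ and $q(1)=1-1/e$. Since $1-q+q\ln q\le1-2/e$ on this interval, we also have $q(b)\ge1/e+(1-2/e)b$.

**Theorem 1.** *Under Assumption 1, every $(\alpha,\beta)$-submodular function satisfies*
$$\mathbb E[B_m]\ \ge\ \alpha\,q(\beta/\alpha)\cdot\mathbb E[\mathrm{OPT}].$$
*In particular, the ratio is $1-1/e$ for monotone DR-submodular functions and at least $1/e$ for monotone submodular functions.*

**Theorem 2.** *For $\alpha=1$ and every $\beta\in[0,1]$, the constant $q(\beta)$ cannot be increased. This holds even for separable Lipschitz objectives and independent vertices with independent exponential coordinates.*

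We now state the lemmas and explain how they fit together. An optimal point is the mean of a random vertex, drawn according to its convex weights. If that vertex had a log-concave law, Grünbaum's inequality would show that it reaches each coordinate of the optimum with probability at least $1/e$, and submodularity would finish the argument. However, its law is supported on finitely many points and depends on $f$ in an uncontrolled way. Lemma 1 replaces it by log-concave laws with the same means, whose mixture is still no better than the best vertex.

**Lemma 1.** *Suppose Assumption 1 holds. Let $X^*$ be a random point with $X^*\in\mathcal P$ almost surely. Let $Y$ be a random label taking finitely many values $a$, with probabilities $p_a>0$. Then there are log-concave vectors $Z_a$ with $\mathbb E[Z_a]=\mathbb E[X^*\mid Y=a]$ such that, for every Borel function $\phi\ge0$,*
$$\sum_a p_a\,\mathbb E[\phi(Z_a)]\ \le\ \mathbb E\Big[\max_{i\le m}\phi(X_i)\Big].\tag{2}$$

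Letting the label record the approximate location of an optimum gives the transfer principle. Call a function $g$ on a box $\mathcal X$ *regular* if $g=\sup_k t_k\mathbf 1_{C_k}$ for countably many boxes $C_k\subseteq\mathcal X$ and numbers $t_k\ge0$. Nonnegative continuous functions are regular, as one sees by taking $t_k=\min_{C_k}g$ over small boxes.

**Lemma 2 (Transfer Principle).** *Suppose Assumption 1 holds and the vertices lie in a box $\mathcal X$. Let $g$ be regular and let $\phi\ge0$ be Borel. If $g(\mathbb E[Z])\le\mathbb E[\phi(Z)]$ for every log-concave $Z$ with values in $\mathcal X$, then*
$$\mathbb E\Big[\sup_{x\in\mathcal P}g(x)\Big]\ \le\ \mathbb E\Big[\max_{i\le m}\phi(X_i)\Big].$$

The next three lemmas verify these hypotheses for submodular functions. Lemma 4 is a classical form of Grünbaum's inequality, and Lemma 5 is a reverse Jensen inequality.

**Lemma 3.** *Every $(\alpha,\beta)$-submodular function is regular.*

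**Lemma 4.** *If $Z\ge0$ is a real log-concave variable, then $\Pr[Z\ge s\,\mathbb E[Z]]\ge e^{-s}$ for $s\in[0,1]$.*

**Lemma 5.** *If $f$ is $(\alpha,\beta)$-submodular and $Z$ is log-concave in $\mathbb R^n_+$, then $\mathbb E[f(Z)]\ge\alpha\,q(\beta/\alpha)\,f(\mathbb E[Z])$.*

Theorem 1 follows by applying Lemma 2 with $g=\alpha q(\beta/\alpha)f$ and $\phi=f$. Theorem 2 follows from a converse to the transfer principle.

**Lemma 6.** *Let $h:\mathcal X\to[0,1]$ be continuous, and let $Z$ be log-concave in $\mathcal X$ with $h(\mathbb E[Z])>0$. Put $N=m^2$ and $f(x^1,\dots,x^N)=\frac1N\sum_{r=1}^N h(x^r)$. Let the vertices be independent, each consisting of $N$ independent copies of $Z$. Then*
$$\limsup_{m\to\infty}\frac{\mathbb E[B_m]}{\mathbb E[\mathrm{OPT}]}\le\frac{\mathbb E[h(Z)]}{h(\mathbb E[Z])}.$$

Consider any class of bounded nonnegative continuous objectives that is closed under such averaging. By Lemmas 2 and 6, the ratio of the best vertex on this class is exactly the best constant in its reverse Jensen inequality.

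### 3.2 Discussion

**Comparison with LDGM.** Our ratio is at least $\alpha/e$. This exceeds $\frac\alpha2(1-e^{-\alpha})$ for every $\alpha$, and it needs no orthogonality. For $\alpha=1$ and $\beta<1$,
$$q(\beta)\ \ge\ 1-1/e-(1-2/e)(1-\beta)\ >\ 1-1/e-(1-\beta)/e\ \ge\ 1-e^{-\beta}.$$
So for submodular objectives on a random polytope, one step already matches or exceeds the worst-case guarantee that LDGM reaches as $l\to\infty$. More steps can of course do better on a given instance.

**Worst-case polytopes.** A standard type of reduction (compare Amaldi & Kann, 1995) shows that Theorem 1 has no worst-case analogue. Given a graph on $[m]$, let vertex $i$ of the polytope have entry $2$ in position $i$, entry $0$ at the neighbors of $i$, and entry $1$ elsewhere. Convex weights $\theta$ then give $x_j=1+\theta_j-\sum_{i\sim j}\theta_i$, so $\{j:x_j>1\}$ is an independent set. Conversely, uniform weights on an independent set give $x_j\ge1+1/m$ on that set. Hence maximizing the submodular function $\sum_j\min\{1,m(x_j-1)_+\}$ amounts to finding a maximum independent set. This is NP-hard to approximate within $m^{1-\epsilon}$ (Zuckerman, 2007).

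**The hypotheses are needed.** Let $f(x)=\sum_j\min\{x_j,1/m\}$. If the vertices are distinct unit vectors, then $B_m=1/m$ and $\mathrm{OPT}=1$. Point masses are log-concave, so permutation invariance cannot be dropped. Independent random unit vectors with $n\gg m^2$ show that log-concavity cannot be dropped. Submodularity cannot be replaced by concavity either. For $\min_jx_j$ and exponential coordinates with $n=m$, the best vertex has mean $H_m/m$, while the value at the centroid tends to $1$.

**Rare events and noise.** The function $\min\{f,t\}$ has the same parameters as $f$. Theorem 1 therefore also compares $\mathbb E[\min\{B_m,t\}]$ with $\mathbb E[\min\{\mathrm{OPT},t\}]$ for every $t>0$, so the guarantee does not come from rare large values. If each evaluation has an adversarial error of at most $\delta$, Algorithm 1 loses at most $2\delta$.

## 4. Analysis in Other Settings

### 4.1 Varying Number of Vertices

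We next consider evaluating only some of the vertices. Here we need independence.

**Assumption 2.** The vertices are independent and have a common log-concave law on $\mathbb R^n_+$.

**Theorem 3.** *Under Assumption 2, let $f$ be monotone DR-submodular and $1\le k\le m$. Then*
$$\mathbb E[B_k]\ \ge\ \Big(1-\frac1e\Big)\frac{H_k}{H_m}\,\mathbb E[\mathrm{OPT}].$$
*If $k\ge2$ and $0<\epsilon<1$, then with probability at least $1-e^{-k^\epsilon}-m^{-\epsilon}/(\epsilon\ln m)$,*
$$B_k\ \ge\ \Big(1-\frac1e\Big)(1-3\epsilon)\frac{\ln k}{\ln m}\,\mathrm{OPT}.$$

In particular, for fixed $\epsilon$, about $m^{1-\epsilon}$ evaluations give a $(1-1/e-3\epsilon)$-approximation with probability tending to one. Keeping any fixed fraction of the vertices changes the guarantee only by $O(1/\ln m)$. This offers an explanation, with no Lipschitz condition, for the effect that Zhang et al. observed. The factor $H_k/H_m$ cannot be avoided: for $n=1$, $f(x)=x$ and exponential vertices, the hull of $k$ vertices has expected optimum exactly $H_k$.

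The proof compares the value of a vertex with an exponential variable.

**Lemma 7.** *In the setting of Theorem 3, $f(X_1)$ has the law of $\psi(\xi)$. Here $\xi$ is standard exponential, $\psi\ge0$ is nondecreasing, and $\psi(s)/s$ is nonincreasing.*

### 4.2 Non-monotone Objectives

The transfer principle does not use monotonicity. A function on $[0,1]^n$ is DR-submodular if it satisfies the inequality of Definition 1 with $\beta=1$ whenever all arguments lie in the cube. Put
$$\kappa=\int_0^1\min\{1,-\ln(1-u)\}\,\min\{1,-\ln u\}\,du\approx0.2809.$$
Each factor in the integrand has integral $1-1/e$. The inequality $ab\ge a+b-1$ on $[0,1]^2$ therefore already gives $\kappa\ge1-2/e>1/4$.

**Theorem 4.** *Suppose Assumption 1 holds and the vertices lie in $[0,1]^n$. Every continuous DR-submodular $f:[0,1]^n\to\mathbb R_+$ satisfies $\mathbb E[B_m]\ge\kappa\,\mathbb E[\mathrm{OPT}]$. The constant cannot be replaced by one larger than $(1-1/e)^2\approx0.3996$.*

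Unlike the worst-case ratio, this guarantee does not deteriorate when $\min_{x\in\mathcal P}\|x\|_\infty$ approaches $1$.

## 5. Conclusion

On log-concave random polytopes, mixing vertices improves a submodular objective by at most a constant factor in expectation. The sharp factor is $e/(e-1)$ for monotone DR-submodular functions and $e$ for monotone submodular functions. We have not determined the sharp constants for $\alpha<1$ or for non-monotone objectives. It is also open whether, for DR-submodular functions, the best average of $l$ vertices has a ratio tending to $1$ as $l$ grows, uniformly in $n$ and $m$.

# Supplementary Material

## A. Detailed Proofs in Section 3

**Proof of Lemma 1.** Let $y_a=\mathbb E[X^*\mid Y=a]$, and let $\mu$ be the law of $X_1$.

*Step 1: matching the means.* For $u=(c_a,h_a)_a$ with $c_a\in\mathbb R$ and $h_a\in\mathbb R^n$, define
$$S_u=\sum_a\sum_{i=1}^m e^{c_a+\langle h_a,X_i\rangle},\qquad \pi_{a,i}=\frac{e^{c_a+\langle h_a,X_i\rangle}}{S_u},$$
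$$\Phi(u)=\mathbb E[\ln S_u]-\sum_ap_a\big(c_a+\langle h_a,y_a\rangle\big).$$
Because $X^*$ lies in the hull of the vertices,
$$\ln S_u\ \ge\ \max_i\big(c_Y+\langle h_Y,X_i\rangle\big)\ \ge\ c_Y+\langle h_Y,X^*\rangle .$$
Taking expectations gives $\Phi\ge0$.

The gradient of $\ln S_u$ in $u$ has norm at most $1+\max_i\|X_i\|$, which is integrable. Hence $\Phi$ is differentiable, and
$$\partial_{c_a}\Phi=\mathbb E\Big[\sum_i\pi_{a,i}\Big]-p_a,\qquad \nabla_{h_a}\Phi=\mathbb E\Big[\sum_i\pi_{a,i}X_i\Big]-p_ay_a.\tag{3}$$
For each integer $k\ge1$, let $u_k$ minimize the continuous coercive function $\Phi(u)+\|u\|^2/k$. Comparison with $u=0$ gives $\|u_k\|^2\le k\Phi(0)$. Therefore
$$\|\nabla\Phi(u_k)\|=2\|u_k\|/k\le2\sqrt{\Phi(0)/k}\longrightarrow0 .$$

Using the weights $\pi_{a,i}$ at $u_k$, define finite measures on $\mathbb R^n$ by
$$\nu^k_a(A)=\mathbb E\Big[\sum_i\pi_{a,i}\mathbf 1_A(X_i)\Big].$$
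By (3), the mass of $\nu_a^k$ tends to $p_a$ and its first moment tends to $p_ay_a$. The weights sum to one, so for every Borel $\phi\ge0$,
$$\sum_a\int\phi\,d\nu^k_a=\mathbb E\Big[\sum_{a,i}\pi_{a,i}\,\phi(X_i)\Big]\le\mathbb E\Big[\max_i\phi(X_i)\Big].\tag{4}$$

*Step 2: log-concavity.* The sum $S_u$ is symmetric in the vertices. Permutation invariance therefore gives
$$\nu^k_a(A)=m\,\mathbb E\big[\pi_{a,1}\mathbf 1_A(X_1)\big].\tag{5}$$
As a function of $(X_1,\dots,X_m)$, $\ln S_u$ is convex, being a log-sum-exp of affine functions. So $\pi_{a,1}$ is log-concave with values in $(0,1]$. By (5), $\nu_a^k$ is obtained by reweighting the joint law with $m\pi_{a,1}$ and projecting onto $X_1$. It is thus a positive multiple of a log-concave probability measure, and it satisfies the inequality of Definition 2. Equation (5) also shows that $\nu_a^k\le m\mu$.

*Step 3: passing to the limit.* The densities $d\nu^k_a/d\mu$ take values in $[0,m]$. Along a subsequence they converge weakly in $L^2(\mu)$, for every $a$, to densities of measures $\nu_a$. Bounded Borel functions and coordinate functions belong to $L^2(\mu)$, so their integrals converge.

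It follows that $\nu_a$ has mass $p_a$ and first moment $p_ay_a$. The measures of Borel sets converge, so $\nu_a$ satisfies the inequality of Definition 2. Inequality (4) passes to the limit for bounded $\phi$, and then holds for all $\phi\ge0$ by monotone convergence. Let $Z_a$ have law $\nu_a/p_a$. ∎

**Proof of Lemma 2.** Write $g=\sup_{k\ge1}t_k\mathbf 1_{C_k}$, where we may take $C_1=\mathcal X$ and $t_1=0$. For fixed $N$, let $Y_N$ be the first index that maximizes $t_k$ among those $k\le N$ with $\mathcal P\cap C_k\neq\emptyset$. Let $X^*$ be the point of least norm in $\mathcal P\cap C_{Y_N}$. Both are semialgebraic, hence Borel, functions of the vertices. As $N\to\infty$, $t_{Y_N}$ increases to $\sup_{\mathcal P}g$.

Apply Lemma 1 with the label $Y_N$. Taking $\phi$ in (2) to be the indicator of $\mathbb R^n\setminus\mathcal X$ shows that each $Z_a$ takes values in $\mathcal X$. Since $C_a$ is closed and convex, $\mathbb E[Z_a]=\mathbb E[X^*\mid Y_N=a]$ lies in $C_a$. Hence $g(\mathbb E[Z_a])\ge t_a$, and
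$$\mathbb E[t_{Y_N}]\le\sum_ap_a\,g(\mathbb E[Z_a])\le\sum_ap_a\,\mathbb E[\phi(Z_a)]\le\mathbb E\Big[\max_i\phi(X_i)\Big].$$
Monotone convergence completes the proof. ∎

**Proof of Lemma 3.** The function $f_j(t)=f(t\chi_j)$ is monotone, so it has countably many discontinuities. Let $D_j$ consist of these points and the nonnegative rationals, and let $D=\prod_jD_j$.

For $z\le x$, raise the coordinates from $z$ to $x$ one at a time. Comparing each increment with the corresponding increment on the axis gives
$$f(x)-f(z)\le\frac1\alpha\sum_j\big(f_j(x_j)-f_j(z_j)\big).$$
For each $j$, either $x_j\in D_j$, or $x_j>0$ and $f_j$ is continuous at $x_j$. So the right side can be made arbitrarily small with $z\in D$ and $z\le x$. Consequently $f(x)=\sup_{z\in D}f(z)\mathbf 1[x\ge z]$, and each set $\{x:x\ge z\}$ is a box. ∎

**Proof of Lemma 4.** The claim is clear if $Z$ is constant. Otherwise $Z$ has a density. The function $T(t)=\Pr[Z\ge t]$ is log-concave by Definition 2, and $T(Z)$ is uniform on $[0,1]$. Jensen's inequality gives $\ln T(\mathbb E[Z])\ge\mathbb E[\ln T(Z)]=-1$. Since $T(0)=1$, concavity gives $\ln T(s\,\mathbb E[Z])\ge-s$. ∎

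**Proof of Lemma 5.** Let $y=\mathbb E[Z]$ and $W=Z\wedge y$. For a vector $v$, let $v^{<j}$ be $v$ with coordinates $j,\dots,n$ set to zero. Fix an integer $N$, and for $j\in[n]$ and $s\in[N]$ put
$$\Delta_{j,s}(v)=f\Big(v^{<j}+\tfrac sN\,y_j\chi_j\Big)-f\Big(v^{<j}+\tfrac{s-1}N\,y_j\chi_j\Big),\qquad g_{j,s}=\Delta_{j,s}(y).$$
The numbers $g_{j,s}$ are nonnegative and sum to $f(y)$. Since $W\le y$, Definition 1 yields the deterministic lower bound
$$\Delta_{j,s}(W)\ \ge\ a_{j,s}:=\max\Big\{\alpha g_{j,s},\ \beta\max_{t\ge s}g_{j,t}\Big\}.$$
Telescoping over the coordinates and using monotonicity,
$$f(Z)\ge f(W)\ge\sum_{j,s}a_{j,s}\,\mathbf 1\big[Z_j\ge sy_j/N\big].$$
With $w_s=e^{-s/N}$, Lemma 4 then gives
$$\mathbb E[f(Z)]\ge\sum_{j,s}a_{j,s}w_s.\tag{6}$$

Fix $0<r<q(\beta/\alpha)$, and let
$$G=\beta\sum_s(w_s-r)_+-\alpha\sum_s(r-w_s)_+ .$$
If $\beta=0$, then $r<1/e\le w_s$ and $G=0$. If $\beta>0$, then (1) shows that $G/N$ has a positive limit as $N\to\infty$. In either case we may choose $N$ with $G\ge0$.

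Let $M_j=\max\{g_{j,s}:w_s<r\}$, with $M_j=0$ if there is no such $s$. If $w_s\ge r$, every index in this maximum exceeds $s$, so $a_{j,s}\ge\beta M_j$ and
$$a_{j,s}w_s=a_{j,s}r+a_{j,s}(w_s-r)\ge\alpha r\,g_{j,s}+\beta M_j(w_s-r).$$
If $w_s<r$, then
$$a_{j,s}w_s\ge\alpha g_{j,s}w_s\ge\alpha r\,g_{j,s}-\alpha M_j(r-w_s).$$
Summing these bounds in (6) gives $\mathbb E[f(Z)]\ge\alpha rf(y)+G\sum_jM_j\ge\alpha rf(y)$. Now let $r$ increase to $q(\beta/\alpha)$. ∎

**Proof of Theorem 1.** Put $g=\alpha q(\beta/\alpha)f$ and $\phi=f$. By Lemma 3, $g$ is regular and $\phi$ is Borel. Lemma 5 supplies the remaining hypothesis of Lemma 2, whose conclusion is the theorem. ∎

**Proof of Lemma 6.** Each $f(X_i)$ has mean $\mathbb E[h(Z)]$ and variance at most $1/N$. Hence
$$\mathbb E[B_m]\le\mathbb E[h(Z)]+\Big(\sum_i\operatorname{Var}f(X_i)\Big)^{1/2}\le\mathbb E[h(Z)]+m^{-1/2}.$$
The centroid of the vertices is feasible. Therefore $\mathbb E[\mathrm{OPT}]\ge\mathbb E[h(\bar Z_m)]$, where $\bar Z_m$ is the average of $m$ independent copies of $Z$. By the law of large numbers and bounded convergence, this tends to $h(\mathbb E[Z])$. ∎

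**Proof of Theorem 2.** Let $\beta>0$, $q=q(\beta)$ and $\tau=-\ln q\in(0,1)$. Let $h$ be the continuous function with $h(0)=0$ and slopes $\beta$ on $[0,\tau]$, $1$ on $[\tau,1]$, and $0$ on $[1,\infty)$. Every slope is at least $\beta$ times every later slope. The separable objective of Lemma 6 is therefore $(1,\beta)$-submodular, and it is Lipschitz.

For a standard exponential variable $\xi$, we have $\mathbb E[\xi]=1$ and $\mathbb E[h(\xi)]=\int_0^1h'(t)e^{-t}\,dt$. By (1),
$$\mathbb E[h(\xi)]-q\,h(1)=\beta\int_0^\tau(e^{-t}-q)\,dt-\int_\tau^1(q-e^{-t})\,dt=0.$$
Lemma 6 with $Z=\xi$ proves the claim. All these examples are also $(1,0)$-submodular, so letting $\beta\downarrow0$ proves the case $\beta=0$. ∎

## B. Detailed Proofs in Section 4

We use the following consequence of DR-submodularity. If $x\le y$ and $v\ge0$, then adding the coordinates of $v$ one at a time gives
$$f(x+v)-f(x)\ge f(y+v)-f(y).\tag{7}$$

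### B.1 Detailed Proofs in Section 4.1

**Proof of Lemma 7.** By (7), the increments of $f$ along $0,\,x/N,\,2x/N,\dots,x$ are nonincreasing. Thus $f(\lambda x)\ge\lambda f(x)$ for rational $\lambda\in[0,1]$, and by monotonicity for all $\lambda\in[0,1]$.

Fix $t\ge0$ and $\lambda\in(0,1)$. For compact sets $A\subseteq\{f>t\}$ and $A'\subseteq\mathbb R^n_+$, monotonicity gives $\lambda A+(1-\lambda)A'\subseteq\{f>\lambda t\}$. Apply Definition 2 and take suprema over $A$ and $A'$. Since $\mathbb R^n_+$ has full measure,
$$\Pr[f(X_1)>\lambda t]\ge\Pr[f(X_1)>t]^\lambda.\tag{8}$$

Define $\psi(s)=\inf\{t\ge0:\Pr[f(X_1)>t]\le e^{-s}\}$. This function is nondecreasing. For $t\ge0$, we have $\psi(s)>t$ exactly when $\Pr[f(X_1)>t]>e^{-s}$. It follows that $\psi(\xi)$ has the law of $f(X_1)$. It also follows from (8) that $\psi(s)>t$ implies $\psi(\lambda s)>\lambda t$. Hence $\psi(\lambda s)\ge\lambda\psi(s)$. ∎

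**Proof of Theorem 3.** By Lemma 7, $B_k$ has the law of $\psi(M_k)$, where $M_k$ is the maximum of $k$ independent standard exponential variables.

*Expectation.* The variable $M_k$ has mean $H_k$ and density $ke^{-s}(1-e^{-s})^{k-1}$. Thus
$$\frac{\mathbb E[B_k]}{H_k}=\int_0^\infty\frac{\psi(s)}s\,\omega_k(s)\,ds,\qquad \omega_k(s)=\frac{k\,s\,e^{-s}(1-e^{-s})^{k-1}}{H_k},$$
where $\omega_k$ is a probability density. The ratio $\omega_m/\omega_k$ is nondecreasing, so $\omega_m$ stochastically dominates $\omega_k$. Since $\psi(s)/s$ is nonincreasing, $\mathbb E[B_k]/H_k\ge\mathbb E[B_m]/H_m$. Theorem 1 now gives the first claim.

*High probability.* Put $c=1-1/e$, $L=\ln m$ and $v=\psi(L)$. If $v=0$, then $\psi$ vanishes identically, and $\mathrm{OPT}=0$ almost surely by Theorem 1. So assume $v>0$.

We have $\Pr[M_k<(1-\epsilon)\ln k]=(1-k^{\epsilon-1})^k\le e^{-k^\epsilon}$. Except with this probability,
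$$B_k\ge\psi\big((1-\epsilon)\ln k\big)\ge(1-\epsilon)\,v\,\frac{\ln k}{L}.\tag{9}$$

To bound $\mathrm{OPT}$, let $t=(1+\epsilon)v$. By Lemma 7, $(\psi(s)-t)_+\le\frac vL\big(s-(1+\epsilon)L\big)_+$ for all $s>0$. Hence
$$\mathbb E[(B_m-t)_+]\le m\,\mathbb E[(\psi(\xi)-t)_+]\le\frac vL\,m^{-\epsilon}.$$
The function $g=(cf-t)_+$ is regular, because $f$ is. For every log-concave $Z$ in $\mathbb R^n_+$, Lemma 5 and Jensen's inequality give $g(\mathbb E[Z])\le\mathbb E[(f(Z)-t)_+]$. Lemma 2 therefore yields
$$\mathbb E[(c\,\mathrm{OPT}-t)_+]\le\mathbb E[(B_m-t)_+]\le\frac vL\,m^{-\epsilon}.$$
By Markov's inequality, $c\,\mathrm{OPT}\le(1+2\epsilon)v$ except with probability $m^{-\epsilon}/(\epsilon L)$. Combine this with (9), using $(1-\epsilon)/(1+2\epsilon)\ge1-3\epsilon$. ∎

### B.2 Detailed Proofs in Section 4.2

We use the following rearrangement inequality (Tchen, 1980; see also Bach, 2019). Let $f$ be continuous and submodular on $[0,1]^n$, and let $Z$ be a random point of the cube. Write $Q_j(u)=\inf\{t:\Pr[Z_j\le t]\ge u\}$ and $Q=(Q_1,\dots,Q_n)$. Then
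$$\mathbb E[f(Z)]\ge\int_0^1f(Q(u))\,du.\tag{10}$$

**Proof of Theorem 4.** By Lemma 2, the lower bound follows once we show $\mathbb E[f(Z)]\ge\kappa f(y)$ for every log-concave $Z$ in $[0,1]^n$ with mean $y$.

Fix $u\in(0,1)$, and put $z=Q(u)$, $a=\min\{1,-\ln(1-u)\}$ and $b=\min\{1,-\ln u\}$. For $0\le s<a$, Lemma 4 gives $\Pr[Z_j<sy_j]\le1-e^{-s}<u$, so $z_j\ge sy_j$. For $0\le s<b$, Lemma 4 applied to $1-Z_j$ gives $\Pr[Z_j\le1-s(1-y_j)]\ge e^{-s}>u$, so $z_j\le1-s(1-y_j)$. Therefore
$$z\ge ay,\qquad \mathbf 1-z\ge b(\mathbf 1-y).$$

By (7) and continuity, $f$ is concave on every segment with a nonnegative direction. Let $w=z\wedge y$. Since $ay\le w\le y$, we can write $w=ay+(1-a)w'$ with $0\le w'\le y$. Concavity and $f\ge0$ give $f(w)\ge af(y)$.

Next, $\mathbf 1-z\ge b(\mathbf 1-w)$, because each $w_j$ equals $z_j$ or $y_j$. So we can write $z=bw+(1-b)w''$ with $w\le w''\le\mathbf 1$, and in the same way $f(z)\ge bf(w)$. Thus $f(Q(u))\ge ab\,f(y)$. Integrating over $u$ and using (10) gives $\mathbb E[f(Z)]\ge\kappa f(y)$.

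For the upper bound, take $0<\eta<1$ and
$$h(x_1,x_2)=\min\{x_1/\eta,1\}\cdot\min\{(1-x_2)/\eta,1\}.$$
This is the product of a nondecreasing concave function of $x_1$ and a nonincreasing concave function of $x_2$, both nonnegative. Hence it is DR-submodular, and so is the objective of Lemma 6. Let $Z=(\eta\xi_1,\,1-\eta\xi_2)$, where $\xi_1,\xi_2$ are independent standard exponential variables conditioned to be at most $1/\eta$. This vector is log-concave. As $\eta\downarrow0$, we have $h(\mathbb E[Z])\to1$ and $\mathbb E[h(Z)]\to(1-1/e)^2$. Lemma 6 completes the proof. ∎
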